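# ABC versus CDE: A Logarithmic Barrier for Approximate Bayesian Computation with Arbitrary Summary Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian computation (ABC) represents a posterior by a nonnegatively weighted sample of simulated parameters. Its poor performance on complex data is usually blamed on the summary statistics. We show that there is an obstruction which no choice of statistics removes. For Gaussian and other log-concave models whose posteriors have a power-law spectrum, and for almost every observed data set, every ABC estimator based on $B$ simulations has error at least a negative power of $\log B$. This happens already for a scalar parameter, and even if the statistics, distance and tolerance are chosen by an oracle that knows the true posterior. For a change point, the best attainable integrated squared error has exact order $(\log B)^{-2}$, with or without regression adjustment. By contrast, a conditional density estimator (CDE) of the same form, with explicit signed weights, converges polynomially for every simulator with additive white noise and a signal of positive smoothness. For the change point its error is at most $B^{-1/3+o(1)}$. The same weights give a surrogate loss that selects among posterior estimates at a polynomial rate.

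## 1 Introduction

Many scientific simulators map a few parameters $\theta$ to a curve, a spectrum or an image $x$. ABC approximates the posterior $f(\theta|x_o)$ at the observed data $x_o$ by keeping the simulated parameters whose data resemble $x_o$. Resemblance is judged through summary statistics. Too few statistics lose information, and too many make acceptance rare, so a large literature looks for the right ones (Blum et al., 2013).

Izbicki, Lee and Pospisil (2018) argued that the target should be the entire posterior, because statistics that are ideal for the posterior mean may be poor for the density. They proposed estimating the density by regression, an approach they call ABC-CDE, and found empirically that it needs far fewer simulations than ABC. They also suggested that weighting might improve their loss for comparing estimators. Their work leads to three questions:

1. How accurate can ABC be for the entire posterior, if it is given the best possible summary statistics?
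2. Does CDE have an advantage that better statistics, tuning or regression adjustment cannot erase?
3. Can posterior estimates be compared at $x_o$ at a polynomial rate when the data are infinite-dimensional?

**Existing Methodology.** For a given $d$-dimensional statistic, ABC converges to the posterior given that statistic at a polynomial rate which deteriorates with $d$ (Blum, 2010; Barber et al., 2015; Biau et al., 2015). These results do not optimize over statistics. For posterior means, one statistic per parameter suffices (Fearnhead and Prangle, 2012). Large-sample theory is also favorable when a fixed number of statistics obey a central limit theorem (Frazier et al., 2018; Li and Fearnhead, 2018). For the whole density, Forbes et al. (2022) use a fitted posterior as the statistic.

Bansal et al. (2026) bound the information that a statistic must carry if conditioning on it is to preserve the posterior. An acceptance rule designed for one $x_o$ need not come from conditioning on a fixed statistic, so a different argument is needed here. Slow rates are known in functional regression (Mas, 2012), but they are worst-case rates over classes of unknown functions. Our lower bounds hold in a single, fully known model. We know of no earlier superpolynomial lower bound on the cost of ABC that holds for all acceptance rules in a fixed parametric model.

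In this paper we answer the first question with a logarithmic barrier, and the other two in the affirmative. The barrier has a geometric cause. On average, ABC returns a point in the convex hull of the posteriors of the simulated data sets, and we show that the posterior at $x_o$ stays far outside this hull. Related ideas are the degeneracy of half-space depth in infinite dimensions (Dutta et al., 2011), the link between depth and random convex hulls (Hayakawa et al., 2023), and the level-$k$ inequalities of Boolean analysis (O'Donnell, 2014).

Our positive result builds on the Hermite series estimators of Dabo-Niang (2004) and Delaigle and Meister (2021). The latter obtain polynomial rates for functional densities when the spectrum decays at a stretched exponential rate. We need polynomial decay, and handle it with a hyperbolic cross truncation, a standard device in approximation theory (Dũng and Griebel, 2016).

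Section 2 states the general lower and upper bounds. Section 3 finds the exact order of the best ABC error for a change point. All proofs are in the Appendix.

## 2 Methods

### 2.1 Estimating the Posterior by Weighting Simulations

The prior is uniform on $\Theta=[0,1]^p$. The data $X\in\mathbb R^d$, $d\le\infty$, have law $P_\theta$ given $\theta$ and marginal law $P$. Write $f_x=f(\cdot|x)$ and $\langle g,f\rangle=\int_\Theta gf$. The observation $x_o\sim P$ is independent of the i.i.d. simulations $(\theta_i,X_i)$, $i\le B$. We use the loss of Izbicki et al. (2018) and its conditional mean:
$$L_{x_o}(\hat f)=\int_\Theta(\hat f-f_{x_o})^2,\qquad R_{x_o}(\hat f)=\mathbb E[L_{x_o}(\hat f)\mid x_o].$$
We write $d_W$ for the 1-Wasserstein distance.

Let $\varphi_h$ be the $N(0,h^2I_p)$ density, and consider
$$\hat f(\theta)=\sum_{i=1}^B W_i\,\varphi_h(\theta-\theta_i).\tag{1}$$
Let $\mathcal G$ be generated by $x_o$, by $X_1,\dots,X_B$, and by any auxiliary data that are independent of the $B$ simulations given $x_o$. We call (1) an **ABC estimator** if $W_i\ge0$, $\sum_iW_i=1$, and $(W_1,\dots,W_B,h)$ is $\mathcal G$-measurable.

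This covers rejection, kernel and nearest-neighbor ABC with any statistics, distance and tolerance. These may be learned and tuned on unlimited separate simulations, which we do not count. They may even be chosen with knowledge of $f_{x_o}$. The one restriction is that the weights do not look at the $\theta_i$. Without it, an oracle could simply weight $\theta_i$ by $f_{x_o}(\theta_i)$.

To cover sequential and MCMC versions of ABC, we also study their common target. An *acceptance function* is a measurable $a:\mathbb R^d\to[0,1]$ with $\mathbb Ea(X)>0$, which may depend on $x_o$. Its *ABC posterior* is
$$f_a(\theta)=\frac{\mathbb E_\theta a(X)}{\mathbb Ea(X)}=\frac{\mathbb E[a(X)f_X(\theta)]}{\mathbb Ea(X)}.$$

### 2.2 Summary Statistics Selection: A Bound for Every Choice

When $d=\infty$, "log-concave" refers to the finite-dimensional marginals. A "polynomial of degree at most $D$" is then a limit in probability of such polynomials in finitely many coordinates.

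**Assumption 1 (Noise).** The laws $P_\theta$ are log-concave and mutually absolutely continuous. Each $\ell_{\theta,\theta'}=\log(dP_\theta/dP_{\theta'})$ is a polynomial in $x$ of degree at most $D_0$. For some $L_0>0$ and $\gamma\in(0,1]$,
$$\mathbb E_{\theta'}\exp\Big(\frac{|\ell_{\theta,\theta'}(X)|}{L_0|\theta-\theta'|^\gamma}\Big)\le2\qquad\text{for all }\theta\ne\theta'.$$

This holds for every Gaussian family whose symmetrized Kullback–Leibler divergence is $O(|\theta-\theta'|^{2\gamma})$. Both the mean and the covariance may depend on $\theta$ (Appendix A.1).

The second assumption concerns
$$b(N)=\inf_{V\subset L^1(\Theta),\ \dim V\le N}\ \mathbb E\inf_{v\in V}\|f_X-v\|_1 .$$
This is the least error of a series estimator such as FlexCode (Izbicki and Lee, 2017) with the best $N$ basis functions and the best coefficients.

**Assumption 2 (Power-law spectrum).** There is $s>0$ with $b(N)\ge N^{-s}$ for all large $N$.

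It can be checked from the means of the data.

**Proposition 1.** *Let $Y=(Y_1,Y_2,\dots)$ be statistics of $X$ with $\mathbb E(\sum_je_jY_j)^2\le R_0^2$ for all unit vectors $e$. Suppose that $\mu(\theta)=\mathbb E_\theta Y$ satisfies $\|\mu(\theta)\|_{\ell^2}\le R_0$. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the kernel $\mu(\theta)\cdot\mu(\theta')$ on $L^2(\Theta)$, then $b(N)\ge\lambda_{N+1}^2/R_0^4$.*

**Example 1.** A periodic template $F(t-\theta)$ is observed in white noise. The eigenvalues are the squared moduli of the Fourier coefficients of $F$. Assumptions 1 and 2 therefore hold if $F$ is smooth apart from one jump, in $F$ itself or in a derivative of any order.

Our main result says that a typical posterior is an extreme outlier among posteriors.

**Theorem 1.** *Suppose Assumption 1 holds, and let $s>0$. There are integers $C_0,C_1,K_0$, depending only on $(p,D_0,L_0,\gamma,s)$, with the following property. Let $K\ge K_0$ be an integer with $b(K^{C_0})\ge K^{-sC_0}$. Then, with probability at least $1-K^{-2}$ over $x_o$:*

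*(a) There is a 1-Lipschitz function $g:\mathbb R^p\to[-1,1]$, vanishing outside $\Theta$, such that*
$$\langle g,f_{x_o}\rangle\ge2K^{-C_1}\qquad\text{and}\qquad\sup_\theta P_\theta\big(\langle g,f_X\rangle>K^{-C_1}\big)\le e^{-K}.$$

*(b) The $L^2(\Theta)$ distance from $f_{x_o}$ to the polynomials in $\theta$ of degree at most $K$ is at least $K^{-C_1}$.*

In (a), the margin is polynomial in $K$ while the probability is exponentially small. Part (b) serves only to rule out large bandwidths.

**Corollary 1 (Logarithmic barrier).** *Under Assumptions 1 and 2 there is $C<\infty$ such that the following holds for almost every $x_o$.*

*(a) For all small $\varepsilon$, every acceptance function with $d_W(f_a,f_{x_o})\le\varepsilon$ satisfies*
$$\sup_\theta\mathbb E_\theta a(X)\le\exp(-\varepsilon^{-1/C}).$$

*(b) For all large $B$, every ABC estimator satisfies*
$$R_{x_o}(\hat f)\ge(\log B)^{-C},\qquad \mathbb E\Big[d_W\Big(\sum_iW_i\delta_{\theta_i},f_{x_o}\Big)\,\Big|\,x_o\Big]\ge(\log B)^{-C}.$$

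Because (a) is uniform in $\theta$, no proposal distribution makes acceptance likely. Because the bounds hold in $d_W$, they are not an artifact of a strong loss. The constants in Theorem 1 do not depend on $d$. If only the first $d$ Fourier coefficients are recorded in Example 1, the barrier therefore persists until $\log B$ reaches a power of $d$.

A spectral condition is also necessary. Let
$$\Delta(K)=\mathbb E\,\inf\{\|f_a-f_{x_o}\|_1:\ \mathbb Ea(X)\ge e^{-K}\}$$
be the average error of the best ABC posterior with acceptance rate at least $e^{-K}$.

**Proposition 2.** *Under Assumption 1, $\Delta(K)$ decays faster than every power of $K$ if and only if $b(N)$ decays faster than every power of $N$.*

On the scale of power laws, then, the logarithm of the ABC budget plays the role of the number of basis functions in a series estimator.

**Remark 1.** Log-concavity is used only through the two inequalities of Lemma 1(a). The first also holds for independent categorical coordinates with category probabilities bounded below, however these arise from latent variables (O'Donnell, 2014, Theorem 10.21). Degree then means order of interaction. In the proof, the Paley–Zygmund inequality can replace the second. For such models satisfying the moment bound in Assumption 1, Theorem 1(a) holds with a positive constant in place of $1-K^{-2}$.

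### 2.3 CDE and Method Selection with Signed Weights

A linear regression estimate of $\mathbb E[\phi(\theta)|x_o]$ has the form $\sum_iW_i\phi(\theta_i)$, where the weights may be negative. This freedom alone removes the barrier.

**Assumption 3 (Signal plus noise).** $X=\mu(\theta,Z)+\xi$, where $\xi$ has i.i.d. $N(0,1)$ coordinates, $Z$ is an arbitrary latent variable, and $\theta,Z,\xi$ are independent. For some $r>0$ and $\gamma\in(0,1/2]$,
$$\sum_{j\ge1}(j+1)^{2r}\mu_j(\theta,Z)^2\le R_0^2,\qquad\mathbb E\|\mu(\theta,Z)-\mu(\theta',Z)\|^2\le L_0^2|\theta-\theta'|^{2\gamma}.$$

Example 1 satisfies this in the Fourier basis. In general the likelihood is intractable, and our estimator uses neither $\mu$ nor $Z$.

Let $H_\alpha$ be the orthonormal product Hermite polynomials, indexed by finitely supported multi-indices. Put $n(\alpha)=\prod_j(j+1)^{\alpha_j}$. For a cutoff $T$, define
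$$w(x)=\sum_{n(\alpha)\le T}H_\alpha(x_o)H_\alpha(x),\qquad\hat m=\max\Big\{\frac1B\sum_iw(X_i),\frac1{\log B}\Big\},\qquad W_i=\frac{w(X_i)}{B\hat m}.\tag{2}$$

**Theorem 2.** *Suppose Assumption 3 holds. For almost every $x_o$ and every $\eta>0$ there is $C<\infty$ such that the following holds for all large $B$, and all powers of two $T$ and $1/h$ in $[1,B]$.*

*(a) The estimator (1) with weights (2) satisfies*
$$R_{x_o}(\hat f)\le CB^\eta\Big(T^{-2r}+h^{2\gamma}+\frac T{Bh^p}\Big).$$
*Balancing the three terms gives $R_{x_o}(\hat f)\le B^{-2/(2+1/r+p/\gamma)+o(1)}$.*

*(b) Let $\hat f_1,\dots,\hat f_n$ be estimates bounded by $M$ and independent of the simulations given $x_o$. Let $\hat f^*$ minimize the weighted surrogate loss $\int_\Theta\hat f_l^2-2\sum_iW_i\hat f_l(\theta_i)$ over $l$, with $B^{1/(2r+1)}\le T<2B^{1/(2r+1)}$. Then*
$$\mathbb E\Big[L_{x_o}(\hat f^*)-\min_lL_{x_o}(\hat f_l)\,\Big|\,x_o\Big]\le CM\sqrt{\log2n}\;B^{-r/(2r+1)+\eta}.$$

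A polynomial rate needs no knowledge of $r$ or $\gamma$: one can take $T\asymp h^{-p}\asymp B^{1/3}$.

Part (b) should be compared with the unweighted surrogate loss of Izbicki et al. (2018). For a candidate $\hat f$ that does not vary with $x$, that loss equals $\|\hat f-f_a\|_2^2$ plus a constant, where $a$ indicates the acceptance region. It therefore ranks $f_a$ above $f_{x_o}$. Under Assumptions 1 and 2, this mistake costs at least a negative power of $\log B$ for every region of probability at least $1/B$.

## 3 An Example with Known Posterior: The Exact Rate for a Change Point

Let $p=1$, and observe
$$X(t)=\min(t,\theta)+\mathbb W(t),\qquad0\le t\le1,\tag{3}$$
where $\mathbb W$ is a standard Brownian motion. The drift switches off at time $\theta$, and $f_x(\theta)\propto\exp(x(\theta)-\theta/2)$.

Expand $dX$ in the cosine basis. Then Assumptions 1 and 3 hold with $\gamma=1/2$ and any $r<1/2$. Assumption 2 follows from Proposition 1, since the kernel $\min(\theta,\theta')$ has eigenvalues of order $N^{-2}$.

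Here we also allow post-processing. An **adjusted estimator of size $\Gamma$** is
$$\hat f(\theta)=\sum_iW_i\,k(\theta-A_i-S_i\theta_i),\qquad\sum_i\frac{|W_i|}{\min(S_i,1)}\le\Gamma.$$
The real weights $W_i$, shifts $A_i$, scales $S_i>0$ and probability density $k$ are all $\mathcal G$-measurable.

ABC estimators have size 1, and so does the mean adjustment of Beaumont et al. (2002). The adjustment of Blum and François (2010) uses $S_i=\sigma(x_o)/\sigma(X_i)$ for a conditional standard deviation $\sigma\le1$, and has size $1/\sigma(x_o)$. In both cases the regression functions may be exact or fitted on separate simulations.

**Theorem 3.** *In model (3) there is a universal $c>0$ such that, for almost every $x_o$ and all large $B$:*

*(a) Every adjusted estimator of size $\Gamma\in[1,B]$ has $R_{x_o}(\hat f)\ge c\,(\Gamma\log B)^{-2}$.*

*(b) Some ABC estimator has $R_{x_o}(\hat f)\le C(x_o)(\log B)^{-2}$.*

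Together with Theorem 2, this gives the following comparison.

| Method | Risk | Simulations for risk $\varepsilon^2$ |
|---|---|---|
| Best ABC, with oracle statistics | $\asymp(\log B)^{-2}$ | $e^{\Theta(1/\varepsilon)}$ |
| The same, with any adjustment of bounded size | $\asymp(\log B)^{-2}$ | $e^{\Theta(1/\varepsilon)}$ |
| CDE with weights (2) | $\le B^{-1/3+o(1)}$ | $\le\varepsilon^{-6-o(1)}$ |

Part (a) also shows that mildly negative weights do not help. For (1) to converge polynomially, $\sum_i|W_i|$ must be allowed to grow polynomially.

## 4 Conclusions

A single posterior expectation can be captured by a single summary statistic. The entire posterior behaves differently. Already for a scalar parameter in Gaussian noise, the best choice of statistics can leave ABC with a logarithmic rate, while a CDE computed from the same simulations converges polynomially. The advantage reported by Izbicki et al. (2018) can thus be exponential, and tuning cannot remove it.

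Some questions remain. The exponent in Corollary 1 is not optimized. We identify it, and treat regression adjustment, only for the change point. Theorem 2 uses the law of the noise, and we do not claim that its rate is optimal.

## Appendix A: Proofs

Constants $C$ may change from line to line. In Lemma 1 and Theorem 1 they depend only on $(p,D_0,L_0,\gamma,s)$. We write $\|\cdot\|_{q,\theta}$ for the norm of $L^q(P_\theta)$.

### A.1 Results on the model

**Gaussian families satisfy Assumption 1.** By the Feldman–Hájek theorem, in suitable linear coordinates $P_{\theta'}=\bigotimes N(0,1)$ and $P_\theta=\bigotimes N(a_i,s_i)$. So $\ell=\ell_{\theta,\theta'}$ has degree at most 2. The symmetrized divergence and the variance of $\ell$ are
$$J=\tfrac12\sum_i\big\{(s_i-1)^2/s_i+a_i^2(1+1/s_i)\big\},\qquad\mathrm{Var}_{\theta'}\ell=\sum_i\big\{\tfrac12(1-1/s_i)^2+a_i^2/s_i^2\big\}.$$
Since $J$ is bounded, the $s_i$ are bounded away from zero, and the variance is at most $CJ$. Also $|\mathbb E_{\theta'}\ell|\le J$. Gaussian hypercontractivity gives $\|\ell\|_{q,\theta'}\le Cq\sqrt J$, which implies the exponential moment bound.

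Call $x$ *$K$-regular* if the supremum of $f_x$ and its $\gamma/2$-Hölder constant on $\Theta$ are at most $K^{C}$, where $C$ is the constant obtained in the next proof.

**Lemma 1.** *Under Assumption 1 there are $c_0,\kappa\in(0,1]$ such that, for all $\theta,\theta'$ and $t>0$:*

*(a) Every nonzero polynomial $v$ of degree at most $D$ satisfies, for $q\ge2$,*
$$\|v\|_{q,\theta}\le C_Dq^D\|v\|_{2,\theta},\qquad P_\theta(|v|\le t\|v\|_{2,\theta})\le C_Dt^{1/D}.$$

*(b) $\mathbb E_\theta a\le2(\mathbb E_{\theta'}a)^\kappa$ whenever $0\le a\le1$, and $P(f_X(\theta')<t)\le2t^{c_0}$.*

*(c) For large $K$, $P_\theta(X\text{ is not }K\text{-regular})\le e^{-2K}$.*

*Proof.* (a) Carbery and Wright (2001, Theorem 8) prove the following. For a log-concave probability $\nu$ on $\mathbb R^n$, a polynomial $v$ of degree at most $D$, $q\ge1$ and $y>0$,
$$\|v\|_{L^q(\nu)}^{1/D}\,\nu(|v|\le y)\le CqD\,y^{1/D},$$
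with $C$ absolute. Taking $q=2$ gives the second inequality. Taking $y=2\|v\|_{L^2(\nu)}$ gives the first. By the second inequality applied to differences, polynomials of bounded degree that converge in probability converge in $L^2$. Both inequalities therefore extend to $d=\infty$.

(b) Let $c_0=\min\{1,(L_0p^{\gamma/2})^{-1}\}$. Then
$$\mathbb E_{\theta'}(dP_\theta/dP_{\theta'})^{1+c_0}=\mathbb E_\theta e^{c_0\ell_{\theta,\theta'}}\le2.$$
Hölder's inequality gives the first claim with $\kappa=c_0/(1+c_0)$. Since $f_x(\theta')=(dP_{\theta'}/dP)(x)$, Jensen's inequality gives
$$\mathbb Ef_X(\theta')^{-c_0}=\mathbb E_{\theta'}(dP/dP_{\theta'})^{1+c_0}\le2.$$
Markov's inequality gives the second claim.

(c) By (b) and Assumption 1, $P_{\theta''}(|\ell_{\theta,\theta'}|>yL_0|\theta-\theta'|^\gamma)\le4e^{-\kappa y}$ for every $\theta''$. Hence $\|\ell_{\theta,\theta'}\|_{q,\theta''}\le Cq|\theta-\theta'|^\gamma$. By Kolmogorov's criterion, $\log f_x$ has a continuous version, which we use throughout.

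Let $H$ be its $\gamma/2$-Hölder constant, and let $q_0=4p/\gamma$. The Sobolev embedding $W^{3\gamma/4,q_0}(\Theta)\subset C^{\gamma/2}(\Theta)$ gives
$$H^{q_0}\le C\iint|\ell_{\theta,\theta'}|^{q_0}|\theta-\theta'|^{-\gamma q_0}\,d\theta\,d\theta'.$$
By Jensen's inequality, $\|H\|_{q,\theta''}\le Cq$ for $q\ge q_0$. Taking $q=2K$ shows that $H\le CK$ with probability at least $1-e^{-2K}$.

On this event, $f_x\ge e^{-1}\max f_x$ at all points of $\Theta$ within distance $(CK)^{-2/\gamma}$ of the maximizer. Since $\int f_x=1$, we get $\max f_x\le K^C$. The Hölder constant of $f_x$ is at most $H\max f_x$. ∎

**Proof of Proposition 1.** Let $\lambda=\lambda_{N+1}>0$ and $\dim V\le N$. The span of the first $N+1$ eigenfunctions contains a function $g$ with $\|g\|_2=1$ that annihilates $V$. It has the form $g(\theta)=\mu(\theta)\cdot e'$ with $\|e'\|\le\lambda^{-1/2}$, so $\|g\|_\infty^2\le R_0^2/\lambda$.

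The vector $\int g\mu\,d\theta$ has norm at least $\sqrt\lambda$. Let $e$ be its direction. Then
$$\lambda\le\big(\mathbb E[\langle g,f_X\rangle\,e\cdot Y]\big)^2\le R_0^2\,\mathbb E\langle g,f_X\rangle^2\le R_0^2\|g\|_\infty^2\,\mathbb E\inf_{v\in V}\|f_X-v\|_1.$$
The last step uses $|\langle g,f_X\rangle|\le\|g\|_\infty\min(1,\|f_X-v\|_1)$ for $v\in V$. Rearranging proves the claim. ∎

### A.2 Results on summary statistics selection

**Proof of Theorem 1.** On a small cube, the likelihood is almost a polynomial in $x$ of bounded degree. On some cube it still varies in many directions. We use these directions to build a polynomial of unit norm that is very large at $x_o$. Its bounded degree makes it small at almost all other data sets.

Fix an integer $k$ with $\gamma k/2\ge s(p+1)+2$, and put $D=kD_0$. Fix an integer
$$j>\max\{4/\gamma,\ 2p,\ 12D/\kappa,\ 3/c_0\}.$$
Set $M=K^j$, $C_0=j(p+1)$, $\beta=M^{-s(p+1)}$ and $q=\lceil3K/\kappa\rceil$. The hypothesis reads $b(M^{p+1})\ge\beta$. Throughout, $K$ is large.

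*Step 1: local polynomial approximation.* Divide $\Theta$ into $M^p$ equal cubes. For a cube $I$ with center $\theta_I$, write $P_I=P_{\theta_I}$. Let $\langle\cdot,\cdot\rangle_I$ and $|\cdot|_I$ refer to $L^2$ of the uniform probability on $I$. For $\theta\in I$ and $\ell=\ell_{\theta,\theta_I}(x)$, put
$$\Lambda_x(\theta)=e^\ell,\qquad Q_x(\theta)=\sum_{n<k}\ell^n/n!.$$
Then $f_x=f_x(\theta_I)\Lambda_x$ on $I$, and $Q_x(\theta)$ has degree at most $D$ in $x$.

Let $\eta=L_0p^{\gamma/2}M^{-\gamma}$. Since $j>4/\gamma$, we have $q\eta\le M^{-\gamma/2}\le1/2$. Assumption 1 gives $\|\ell\|_{n,\theta_I}\le2n\eta$ for integers $n\ge1$, and $\|e^{|\ell|}\|_{2q,\theta_I}\le2$. Also $|\Lambda-Q|\le|\ell|^ke^{|\ell|}$ and $|\Lambda-1|\le|\ell|e^{|\ell|}$. The Cauchy–Schwarz and Jensen inequalities yield
$$\big\||\Lambda_X-Q_X|_I\big\|_{q,\theta_I}\le CM^{-\gamma k/2}\le C\beta M^{-2},\qquad\big\||\Lambda_X-1|_I\big\|_{q,\theta_I}\le CM^{-\gamma/2}.\tag{4}$$

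*Step 2: choice of a cube.* Take the singular value decomposition
$$Q_x=\sum_i\sigma_iv_i(x)u_i,\qquad\sigma_1\ge\sigma_2\ge\dots>0.$$
The $u_i$ are orthonormal for $\langle\cdot,\cdot\rangle_I$. The functions $v_i(x)=\langle u_i,Q_x\rangle_I/\sigma_i$ are orthonormal in $L^2(P_I)$. They are polynomials of degree at most $D$, because these form a closed subspace. Put $\tau_I^2=\sum_{i>M}\sigma_i^2$.

On each cube, approximate $f_x$ by $f_x(\theta_I)\sum_{i\le M}\sigma_iv_i(x)u_i$. The approximant lies in a fixed space of dimension at most $M^{p+1}$. Since $f_x(\theta_I)=(dP_I/dP)(x)$, (4) gives
$$\beta\le b(M^{p+1})\le\max_I\tau_I+C\beta M^{-2}.$$
Fix a cube $I$ with $\tau:=\tau_I\ge\beta/2$, and set $t=\tau/\sqrt M$. By (4) and Markov's inequality, the set
$$\mathcal E=\{x:\ |\Lambda_x-Q_x|_I\le t,\ \ |\Lambda_x-1|_I\le1/2\}$$
satisfies $P_I(\mathcal E^c)\le2e^{-q}$.

*Step 3: typical observations.* Let $\omega_i=\min(1,\sigma_i^2/t^2)$. Then $M\le\sum_i\omega_i<\infty$. Indeed, if $\sigma_{M+1}\ge t$, the first $M$ weights equal 1. Otherwise $\sum_{i>M}\omega_i=\tau^2/t^2=M$.

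Let $U$ be the space of polynomials in $\theta$ of degree at most $K$, so that $\dim U\le(K+1)^p\le M$. Define
$$\Psi(x)=\sum_i\omega_iv_i(x)^2,\qquad\Phi(x)=\inf_{u\in U}|Q_x-u|_I^2.$$
Both are $L^1(P_I)$-convergent sums of squares of polynomials of degree at most $D$. Their means under $P_I$ are at least $M$ and $\tau^2=Mt^2$ respectively, the latter by optimality of the singular value decomposition. By Lemma 1(a), each of the events $\{\Psi<\sqrt M\}$ and $\{\Phi<\sqrt Mt^2\}$ has $P_I$-probability at most $CM^{-1/(4D)}$.

Call $x_o$ *good* if it is $K$-regular, lies in $\mathcal E$, and satisfies
$$\sqrt M\le\Psi(x_o)<\infty,\qquad\Phi(x_o)\ge\sqrt Mt^2,\qquad f_{x_o}(\theta_I)\ge1/M.$$
By Lemma 1(b,c) and the choice of $j$,
$$P(x_o\text{ is not good})\le CM^{-\kappa/(4D)}+2M^{-c_0}+Ce^{-2K}\le K^{-2}.$$
For good $x_o$, the $L^2(\Theta)$ distance from $f_{x_o}$ to $U$ is at least $M^{-p/2-1}(M^{1/4}-1)t\ge K^{-C}$. This proves (b).

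*Step 4: a separating function.* Fix a good $x_o$, and put $\rho=M^{1/4}$. Define
$$G_1=\Psi(x_o)^{-1/2}\sum_i\frac{\omega_iv_i(x_o)}{\sigma_i}u_i.$$
Since $\omega_i/\sigma_i^2\le t^{-2}$, we have $|G_1|_I\le1/t$. The function
$$v(x):=\langle G_1,Q_x\rangle_I=\Psi(x_o)^{-1/2}\sum_i\omega_iv_i(x_o)v_i(x)$$
is a polynomial of degree at most $D$. It satisfies $\|v\|_{2,\theta_I}\le1$ and $v(x_o)=\Psi(x_o)^{1/2}\ge\rho$. Since $j>4D$, Lemma 1(a) gives
$$P_I(v(X)>\rho/10)\le(Cq^D/\rho)^q\le e^{-q}.$$

Let $G_2=(G_1-\rho/2)\mathbf 1_I$. For $x\in\mathcal E$ we have $|\langle G_1,\Lambda_x-Q_x\rangle_I|\le1$ and $\langle1,\Lambda_x\rangle_I\in[1/2,3/2]$. Hence
$$v(x)-1-3\rho/4\le\langle G_2,\Lambda_x\rangle_I\le v(x)+1-\rho/4.$$
The middle term is therefore at least 1 at $x_o$. It is negative for every $x\in\mathcal E$ with $v(x)\le\rho/10$.

Now $\langle G_2,f_x\rangle=M^{-p}f_x(\theta_I)\langle G_2,\Lambda_x\rangle_I$. So $G=G_2/(t^{-1}+\rho)$ has $\|G\|_2\le1$. With $\delta=K^{-C}$ for a suitable integer $C$, Lemma 1(b) gives
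$$\langle G,f_{x_o}\rangle\ge3\delta,\qquad\sup_\theta P_\theta(\langle G,f_X\rangle>0)\le2(3e^{-q})^\kappa\le6e^{-3K}.\tag{5}$$

*Step 5: smoothing.* Let $\psi$ be a smooth symmetric density supported in the unit ball, and let $\psi_h=h^{-p}\psi(\cdot/h)$. Put $\tilde G=\psi_h*(G\mathbf 1_{[h,1-h]^p})$. This function vanishes outside $\Theta$, and its supremum and Lipschitz constant are at most $Ch^{-p/2-1}$. For $K$-regular $x$,
$$|\langle\tilde G-G,f_x\rangle|\le K^C\big(h^{\gamma/2}+(2ph)^{1/2}\big).$$
Take $h$ to be a negative power of $K$ that makes this at most $\delta$. Then take $g=K^{-C'}\tilde G$, with the integer $C'$ large enough that $g$ is 1-Lipschitz and bounded by 1.

By (5) and Lemma 1(c), (a) holds with $K^{-C_1}=\delta K^{-C'}$, because $6e^{-3K}+e^{-2K}\le e^{-K}$. Increasing $C'$ if necessary, the same $C_1$ works in (b). ∎

**Proof of Corollary 1.** By the Borel–Cantelli lemma, almost every $x_o$ satisfies the conclusions of Theorem 1 for all large $K$. Fix such an $x_o$.

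(a) Let $K$ be the largest integer with $K^{-C_1}\ge2\varepsilon$, and take $g$ from Theorem 1. Then
$$\tfrac32K^{-C_1}\le\langle g,f_a\rangle=\frac{\mathbb E[a(X)\langle g,f_X\rangle]}{\mathbb Ea}\le K^{-C_1}+\frac{e^{-K}}{\mathbb Ea}.$$
So $\mathbb Ea\le2K^{C_1}e^{-K}$. Some $\theta'$ has $\mathbb E_{\theta'}a\le\mathbb Ea$, and Lemma 1(b) gives the claim for any $C>C_1$.

(b) Take $K=\lceil2\log B\rceil$. With probability at least $1-1/B$, we have $\langle g,f_{X_i}\rangle\le K^{-C_1}$ for all $i$. This event belongs to $\mathcal G$, and we work on it. Given $\mathcal G$, each $\theta_i$ has density $f_{X_i}$. Hence
$$\langle g,f_{x_o}\rangle-\mathbb E\Big[\sum_iW_ig(\theta_i)\,\Big|\,\mathcal G\Big]\ge K^{-C_1}.\tag{6}$$
This proves the Wasserstein bound.

Let $h_1=K^{-C_1}/(2\sqrt p)$, and suppose first that $h\le h_1$. Then $|g*\varphi_h-g|\le K^{-C_1}/2$, so (6) gives $\mathbb E[\langle g,f_{x_o}-\hat f\rangle|\mathcal G]\ge K^{-C_1}/2$. Since $\|g\|_2\le1$, we get $\mathbb E[L_{x_o}(\hat f)|\mathcal G]\ge K^{-2C_1}/4$.

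Suppose next that $h>h_1$, and let $n=\lceil e^2p/(2h_1^2)\rceil$. For $0\le z\le p/(2h_1^2)$, the first $n$ Taylor terms approximate $e^{-z}$ to within $z^n/n!\le e^{-n}$. So on $\Theta$, $\hat f$ is uniformly within $h_1^{-p}e^{-n}$ of a polynomial of degree at most $2n$. Theorem 1(b), applied with $2n$ in place of $K$, gives $L_{x_o}(\hat f)\ge(2n)^{-2C_1}/4$.

In both cases the bound is at least a negative power of $\log B$. ∎

**Proof of Proposition 2.** Suppose $b(N)\ge N^{-s}$ for infinitely many $N$. Take the constants of Theorem 1 for the exponent $2s$, and put $K=\lfloor N^{1/C_0}\rfloor$. Then $b(K^{C_0})\ge N^{-s}\ge K^{-2sC_0}$. Testing against $g$ as in Corollary 1(a) gives
$$\Delta(K/2)\ge\tfrac12(K^{-C_1}-e^{-K/2})$$
for infinitely many $K$.

Conversely, let $\varepsilon\in(0,1)$, and choose $V$ attaining $b(N)$ to within $\varepsilon$. The point of $V$ nearest to a density has norm at most 2. The ball of radius 2 in $V$ has an $\varepsilon$-net of at most $(5/\varepsilon)^N$ points. Let $S(x)$ be the net point nearest to $f_x$, so that $\mathbb E\|f_X-S(X)\|_1\le b(N)+2\varepsilon$.

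Accept when $S(X)=S(x_o)$. Then $f_a=\mathbb E[f_X|S(X)=S(x_o)]$, and Jensen's inequality bounds its mean error by $2b(N)+4\varepsilon$. The acceptance rate is below $e^{-K}$ with probability at most $(5/\varepsilon)^Ne^{-K}$. In that case use $a\equiv1$ instead. Thus
$$\Delta(K)\le2b(N)+4\varepsilon+2(5/\varepsilon)^Ne^{-K}.$$
Take $N=\lfloor\sqrt K\rfloor$ and $\varepsilon=\exp(-K^{1/4})$. ∎

### A.3 Results on signed weights

**Proof of Theorem 2.** Let $P_\xi$ be the law of $\xi$, with expectation $\mathbb E_\xi$. For $y\in\ell^2$, the density of $y+\xi$ with respect to $P_\xi$ is
$$e_y(x)=\exp(y\cdot x-\|y\|^2/2)=\sum_\alpha\frac{y^\alpha}{\sqrt{\alpha!}}H_\alpha(x).$$
Let $\mathcal L(\theta)=\mathbb E_Ze_{\mu(\theta,Z)}(x_o)$ and $m=\int_\Theta\mathcal L$, so that $f_{x_o}=\mathcal L/m$. Since $\mathbb EH_\alpha(y+\xi)=y^\alpha/\sqrt{\alpha!}$, the function $\mathcal L^T(\theta):=\mathbb E_\theta w(X)$ is the Hermite series of $\mathcal L(\theta)$ truncated to $n(\alpha)\le T$. Extend both functions by zero outside $\Theta$.

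We first bound three quantities on average over $x_o\sim P_\xi$.

*Truncation.* Every possible signal $y$ satisfies
$$\sum_{n(\alpha)>T}\frac{y^{2\alpha}}{\alpha!}\le T^{-2r}\sum_\alpha\frac{n(\alpha)^{2r}y^{2\alpha}}{\alpha!}=T^{-2r}\exp\Big(\sum_j(j+1)^{2r}y_j^2\Big).$$
By Jensen's inequality, $\mathbb E_\xi\|\mathcal L-\mathcal L^T\|_2^2\le e^{R_0^2}T^{-2r}$.

*Smoothing.* Since $\mathbb E_\xi e_ye_{y'}=e^{y\cdot y'}$, the map $y\mapsto e_y\in L^2(P_\xi)$ is bounded and Lipschitz on $\|y\|\le R_0$. Therefore
$$\mathbb E_\xi\|\mathcal L(\cdot-u)-\mathcal L\|_2^2\le C|u|^{2\gamma}+C\min(|u|,1)\le C|u|^{2\gamma},$$
where the second term accounts for the boundary of $\Theta$. Hence $\mathbb E_\xi\|\varphi_h*\mathcal L-\mathcal L\|_2^2\le Ch^{2\gamma}$.

*Second moment.* Let $V_T=\mathbb E[w(X)^2|x_o]$. By orthonormality, $\mathbb E_\xi V_T=\sum_{n(\alpha)\le T}\mathbb EH_\alpha(X)^2$. For $\delta>0$, the number of terms is at most
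$$T^{1+\delta}\sum_\alpha n(\alpha)^{-1-\delta}=T^{1+\delta}\prod_{j\ge1}\big(1-(j+1)^{-1-\delta}\big)^{-1}\le C_\delta T^{1+\delta}.$$
Each term has degree $|\alpha|\le\log_2T$. By Hölder's inequality and Gaussian hypercontractivity, with norms under $P_\xi$,
$$\mathbb EH_\alpha(y+\xi)^2\le\|H_\alpha\|_{2+2\delta}^2\|e_y\|_{1+1/\delta}\le(1+2\delta)^{|\alpha|}e^{R_0^2/(2\delta)}\le C_\delta T^{3\delta}.$$
Hence $\mathbb E_\xi V_T\le C_\delta T^{1+4\delta}$.

Apply Markov's inequality and the Borel–Cantelli lemma along powers of two. Since $P\ll P_\xi$, for almost every $x_o$ and every $\delta>0$ there is $C$ such that, for all the stated $T$ and $h$,
$$\|\mathcal L-\mathcal L^T\|_2^2\le CB^\delta T^{-2r},\qquad\|\varphi_h*\mathcal L-\mathcal L\|_2^2\le CB^\delta h^{2\gamma},\qquad V_T\le CB^\delta T.\tag{7}$$
Also $m>0$ and $\|f_{x_o}\|_2<\infty$ almost surely. Fix such an $x_o$, and let $B$ be so large that $m\ge1/\log B$. With $\bar m=B^{-1}\sum_iw(X_i)$, we then have
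$$|\hat m-m|\le|\bar m-m|,\qquad\mathbb E(\bar m-m)^2\le\|\mathcal L-\mathcal L^T\|_2^2+V_T/B.$$

(a) The function $\hat{\mathcal L}=B^{-1}\sum_iw(X_i)\varphi_h(\cdot-\theta_i)$ has mean $\varphi_h*\mathcal L^T$ and integrated variance at most $V_T/(Bh^p)$. Since $\hat f=\hat{\mathcal L}/\hat m$,
$$\|\hat f-f_{x_o}\|_2\le\hat m^{-1}\big(\|\hat{\mathcal L}-\mathcal L\|_2+|\hat m-m|\,\|f_{x_o}\|_2\big).\tag{8}$$
Now use $\hat m^{-1}\le\log B$ and (7) with $\delta<\eta$.

(b) Similarly, $|\sum_iW_i\hat f_l(\theta_i)-\langle\hat f_l,f_{x_o}\rangle|$ is at most $\log B$ times
$$\Big|\frac1B\sum_iw(X_i)\hat f_l(\theta_i)-\langle\hat f_l,\mathcal L^T\rangle\Big|+M\|\mathcal L-\mathcal L^T\|_2+M|\bar m-m|.$$
By symmetrization and the maximal inequality for Rademacher sums, the maximum over $l$ of the first term has mean at most $2M\sqrt{2V_T\log(2n)/B}$. The excess loss of $\hat f^*$ is at most $4\max_l|\sum_iW_i\hat f_l(\theta_i)-\langle\hat f_l,f_{x_o}\rangle|$. The claim follows from (7). ∎

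### A.4 Results on the change point

Let $P_0$ be Wiener measure. The likelihood $\mathcal L_x(\theta)=\exp(x(\theta)-\theta/2)$ is a $P_0$-martingale in $\theta$, with $d\mathcal L=\mathcal L\,dx$. The laws $P$ and $P_0$ are equivalent, and $P(E)\le(eP_0(E))^{1/2}$ for every event $E$.

**Proof of Theorem 3(a).** Let $N$ be a power of two, $\lambda=1/N$ and $t_n=(n-1)\lambda$. Let $\chi_n$ equal $1$ on the first half of $[t_n,t_n+\lambda)$, $-1$ on the second half, and $0$ elsewhere. Define
$$g=\sum_{n\le N}\mathrm{sign}(\langle\chi_n,f_{x_o}\rangle)\chi_n,\qquad G(y)=\int_{-\infty}^yg.$$
Then $|g|\le1$ and $|G|\le\lambda/2$.

*Step 1: the observed posterior.* By Lévy's modulus of continuity, almost surely and uniformly in $n$,
$$\langle\chi_n,f_{x_o}\rangle=f_{x_o}(t_n)\langle\chi_n,x_o\rangle+O(\lambda^2\log N).$$
Under $P_0$ we have $\langle\chi_n,x_o\rangle=(\lambda^3/12)^{1/2}\zeta_n$, where $\zeta_1,\dots,\zeta_N$ are independent standard normals.

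Apply Chebyshev's inequality and the Borel–Cantelli lemma on each dyadic interval. They show that, almost surely, $N^{-1}\sum_n|\zeta_n|\delta_{t_n}$ converges weakly to $\sqrt{2/\pi}$ times Lebesgue measure. Since $f_{x_o}$ is a continuous density, $\sqrt N\langle g,f_{x_o}\rangle\to(6\pi)^{-1/2}$. So for almost every $x_o$ and all large $N$,
$$\langle g,f_{x_o}\rangle\ge\sqrt\lambda/5.\tag{9}$$

*Step 2: the simulated posteriors.* Fix $x_o$ and $2\le N\le B^3$. Let $t=C_2\log B$ for a large universal $C_2$. We claim that, with $P$-probability at least $1-B^{-2}$,
$$\Big|\int_0^1g(A+S\theta)f_X(\theta)\,d\theta\Big|\le\frac{C_3t\lambda}{\min(S,1)}\qquad\text{for all }A\in\mathbb R,\ S>0,\tag{10}$$
where $C_3$ is universal.

Work under $P_0$. Except with probability $Cte^{-t/16}$, the path $X$ oscillates by at most 1 on every interval of length $1/t$. On this event $\max f_X\le e^2t$, and $V:=\int_0^1\mathcal L_X^2$ lies in $[e^{-3t},e^{3t}]$.

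For fixed $(A,S)$, integration by parts gives
$$S\int_0^1g(A+S\theta)\mathcal L_X\,d\theta=\big[G(A+S\theta)\mathcal L_X(\theta)\big]_0^1-Y,\qquad Y=\int_0^1G(A+S\theta)\mathcal L_X(\theta)\,dX(\theta).$$
The quadratic variation of $Y$ is at most $\lambda^2V/4$. For each $v>0$, the exponential martingale inequality gives
$$P_0\big(|Y|>\lambda\sqrt{tV},\ v\le V\le ev\big)\le2e^{-t/2}.$$
At most $6t+1$ such ranges cover $[e^{-3t},e^{3t}]$. Divide the identity by $S\int\mathcal L_X$, and note that $V/(\int\mathcal L_X)^2=\int f_X^2\le e^2t$. Outside a further event of probability $Cte^{-t/2}$, the left side of (10) is at most $11t\lambda/S$.

It remains to make this uniform in $(A,S)$. If $S<\lambda$, (10) is trivial. If $S>N$, the integral is at most $\max f_X/S\le e^2t\lambda$. If $\lambda\le S\le N$, it vanishes unless $-N\le A\le1$.

Cover the remaining rectangle by a grid of mesh $N^{-4}$, which has at most $CB^{30}$ points. Round $(A,S)$ to the grid, rounding $S$ upward. This changes $g(A+S\theta)$ only when $A+S\theta$ is within $2N^{-4}$ of one of the at most $2N+1$ jumps of $g$. These $\theta$ form a set of measure at most $12N^{-2}$, so the integral changes by at most $Ct\lambda$.

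For large $C_2$, a union bound over the grid gives a total failure probability of at most $B^{-5}$ under $P_0$. This is at most $B^{-2}$ under $P$, which proves the claim.

*Step 3: conclusion.* Let $N$ be the least power of two with $N\ge(10C_3t\Gamma)^2$. For large $B$, uniformly over $\Gamma\in[1,B]$, we have $N\le B^3$ and (9) holds. With probability at least $1-1/B$, every $X_i$ satisfies (10). On that event,
$$\mathbb E[\langle g,\hat f\rangle|\mathcal G]=\sum_iW_i\int k(y)\int_0^1g(A_i+y+S_i\theta)f_{X_i}(\theta)\,d\theta\,dy\le C_3t\lambda\Gamma\le\frac{\sqrt\lambda}{10}.$$
By (9) and Jensen's inequality, $\mathbb E[L_{x_o}(\hat f)|\mathcal G]\ge\lambda/100$ there. Since $\lambda\asymp(\Gamma\log B)^{-2}$, the result follows. ∎

**Proof of Theorem 3(b).** We accept a mixture of atypical data sets, each of which reproduces the observed likelihood accurately on one short interval.

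Let $u(\theta)=x_o(\theta)-\theta/2$. Divide $[0,1]$ into equal intervals $J_1,\dots,J_n$. For $j\in\mathbb Z$, put $d_{ij}=1+|i-j|$ and
$$\psi_j(\theta)=\frac32\int_{j-1}^j(1+|n\theta-y|)^{-4}\,dy.$$
Then $\sum_j\psi_j=1$. On $J_i$ we have $\psi_j\le Cd_{ij}^{-4}$ and $|(\log\psi_j)'|\le Cn/d_{ij}$. Hence $\|(\log\psi_j)'\|_2^2\le Cn$.

Let $u_j$ interpolate $u$ linearly on the grid that divides each $J_i$ into $\lceil n/d_{ij}^2\rceil$ equal pieces. The pieces of $J_i$ have length at most $d_{ij}^2/n^2$. Each grid has at most $4n$ pieces, and there are $O(n)$ distinct grids as $j$ varies.

*Step 1: energy.* Under $P_0$, $\|u_j'+1/2\|_2^2$ is chi-squared with at most $4n$ degrees of freedom. By its exponential tail and the Borel–Cantelli lemma, almost surely $\sup_j\|u_j'\|_2^2\le Cn$ for all large $n$, with $C$ universal.

*Step 2: approximation.* Let $E_n=\|\sum_j\psi_j|u_j-u|\,\|_2$, which is a seminorm of $x_o$. On $J_i$, the variance of $u_j-u$ under $P_0$ is at most $d_{ij}^2/n^2$. Minkowski's inequality gives $\mathbb E_0E_n\le C/n$.

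For an absolutely continuous path $y$, Poincaré's inequality bounds the interpolation error in $L^2(J_i)$ by $d_{ij}^2n^{-2}\|y'\|_{L^2(J_i)}$. So the seminorm is at most $Cn^{-2}$ times the Cameron–Martin norm $\|y'\|_2$. Gaussian concentration gives $P_0(E_n>C/n)\le e^{-n^2}$ for a larger $C$. Since $u_j\le\max u$, almost surely
$$\Big\|\sum_j\psi_je^{u_j}-e^u\Big\|_2\le e^{\max u}E_n=O(1/n).\tag{11}$$

*Step 3: weights.* Fix an $x_o$ satisfying Steps 1 and 2. Put $y_j=u_j+\log(\psi_j/\psi_j(0))$. Then $y_j(0)=0$ and $\|y_j'\|_2^2\le Cn$. Define the positive function
$$w(x)=\sum_j\psi_j(0)\exp\Big(\int_0^1y_j'\,dx-\tfrac12\|y_j'\|_2^2\Big).$$
Under $P_\theta$, $\int y_j'\,dX\sim N(y_j(\theta),\|y_j'\|_2^2)$. Using Jensen's inequality for the second moment, we get
$$\mathbb E_\theta w=\sum_j\psi_j(\theta)e^{u_j(\theta)},\qquad\mathbb E_\theta w^2\le\sum_j\psi_j(0)e^{2y_j(\theta)+\|y_j'\|_2^2}\le e^{Cn}.$$
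Take $n=\lfloor c\log B\rfloor$, with $c$ so small that $e^{Cn}\le B^{1/4}$. Take $h=B^{-1/4}$ and $W_i=w(X_i)/\sum_lw(X_l)$. Then (1) is an ABC estimator.

Define $\hat{\mathcal L}$ and $\bar m$ from this $w$ as in Appendix A.3, and let $m=\int_0^1e^u$. The integrated variance of $\hat{\mathcal L}$ is at most $B^{-1/2}$. Since $u$ is almost surely $1/4$-Hölder, $\|\varphi_h*(e^u\mathbf 1_{[0,1]})-e^u\|_2^2=O(h^{1/2})$. With (11), this gives
$$\mathbb E\|\hat{\mathcal L}-e^u\|_2^2=O(n^{-2}),\qquad\mathbb E\bar m=m+O(1/n),\qquad\mathrm{Var}\,\bar m\le B^{-3/4}.$$
On $\{\bar m\ge m/2\}$, inequality (8) with $\bar m$ in place of $\hat m$ bounds the contribution to the risk by $O(n^{-2})$. The complement has probability $O(B^{-3/4})$, and the loss is always $O(1/h)=O(B^{1/4})$. Hence $R_{x_o}(\hat f)=O((\log B)^{-2})$. ∎
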